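# Satisfiability Modulo Counting over Unbounded Arithmetic Is Decidable Up to Any Multiplicative Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability Modulo Counting (SMC) asks for decisions under which model counts meet given bounds. In its original form it has unbounded integer parameters and compares counts with one another, which makes it undecidable. Existing approximation guarantees for SMC concern Boolean variables. We show that a multiplicative gap removes the undecidability. Our algorithm, FLOAT-SMC, decides every first-order sentence built from linear integer arithmetic, nonlinear real arithmetic, sums and integrals, up to a factor $1+\varepsilon$ in its counting predicates. Quantifiers are unbounded, counting predicates may be nested, and hard constraints are respected exactly. Any tolerance of smaller order than the count leaves the problem undecidable. The proof shows that floating-point approximations of parametric sums and integrals are definable in one decidable structure. We also determine the complexity of the existential linear integer fragment. It is NEXP-complete in general, NP-complete in bounded dimension, and solvable with one polynomial-size SAT query in a range that includes the problem solved by XOR-SMC.

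## 1 Introduction

Symbolic reasoning about numbers rests on two classical theorems: linear arithmetic over the integers is decidable, and so is polynomial arithmetic over the reals. Statistical reasoning adds one more operation, measuring a set. Neither decision procedure survives this addition.

SMC is the resulting problem. Fredrikson and Jha (2014) introduced it for parametric linear integer arithmetic. Li, Jiang, and Xue (2024) studied a Boolean version and proposed a relaxation: a solver may answer either way if scaling the counts by a constant factor changes the truth value. Under this relaxation their algorithm, XOR-SMC, reduces lower-bound counting predicates to one SAT query. They note that the earlier formulation is more general than theirs.

Privacy verification shows why the generality matters. An auditor wants to know that no output of a program is much more likely on one database than on a neighboring one. This compares two probabilities, and it must hold for all inputs, however large. Additive estimates do not help, because both probabilities may tend to zero.

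The obstacle here is computability. Counting the points of a rectangle defines multiplication, so exact SMC over the integers contains Hilbert's tenth problem. Over the reals, the area under a hyperbola defines the logarithm. Exact SMC then contains the theory of real exponentiation, for which the decision procedure of Macintyre and Wilkie (1996) assumes Schanuel's conjecture. Later work on Boolean SMC, both exact and multi-objective (Li, Jiang, and Xue 2025, 2026), does not face these obstacles. General approximate decision procedures avoid them by bounding the variables (Gao, Avigad, and Clarke 2012).

We propose FLOAT-SMC, ***a terminating algorithm for first-order SMC over unbounded integers and reals, with a $1+\varepsilon$ guarantee for every $\varepsilon>0$***. So the relaxation that makes Boolean SMC cheaper makes arithmetic SMC decidable. To our knowledge, no such algorithm was known even for one comparison between two parametric lattice-point counts.

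The idea is to write every weight in floating point, with a mantissa of fixed length and an unbounded exponent. Multiplying weights then amounts to adding exponents. An integral becomes a sum over exponents. Such a sum is either dominated by a few terms or grows polynomially, and in the second case its exponent involves the exponents of exponents. Presburger arithmetic with $n\mapsto 2^n$ can express all of this, and it is decidable.

We then return to SAT. Existential integer instances may have only solutions of exponential bit length, so fixed-width encodings are incomplete. We show that when the constraints have a period of polynomial bit length, a solution with a short floating-point description exists. Without such a period the problem is NEXP-complete.

## 2 Preliminaries

Weights take values in $[0,\infty]$, with $0\cdot\infty=0$, $1/0=\infty$ and $1/\infty=0$. We write $F\approx_\delta G$ if $F\le(1+\delta)G$ and $G\le(1+\delta)F$ everywhere. In particular, $F$ and $G$ then vanish at the same points and are infinite at the same points. Put $\lg a=\lfloor\log_2|a|\rfloor$ and $\lg 0=0$.

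### 2.1 Satisfiability Modulo Arithmetic

We use Tarski's effective quantifier elimination for the real ordered field, and the following result.

**Fact A** (Semenov 1984; Cherlin and Point 1986). *The theory of $(\mathbb N,+,<,2^n)$ is decidable. Every formula is equivalent to a quantifier-free formula over $0,1,+,<$, truncated subtraction, the maps $\lfloor\cdot/q\rfloor$ for $q\ge1$, $2^n$ and $\lg$.*

The quantifier-free formula can be found by search. Splitting by signs, we apply Fact A to $\mathcal Z=(\mathbb Z,+,<,2^{|n|})$. Benedikt, Chistikov, and Mansutti (2023) give a modern decision procedure.

### 2.2 Counting and Integration in Arithmetic

Presburger arithmetic stays decidable when one counts values of a single variable, but not when one counts pairs (Schweikardt 2005; Chistikov, Haase, and Mansutti 2021). Its counting functions are piecewise quasi-polynomials (Woods 2015). Parametric volumes of semialgebraic sets are polynomials in subanalytic functions and their logarithms (Comte, Lion, and Rolin 2000; Cluckers and Miller 2011). These exact descriptions do not give a way to decide comparisons.

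Approximate methods cover other ground. Koiran (1995) approximates volumes of bounded definable sets with additive error. Chistikov, Dimitrova, and Majumdar (2017) reduce approximate counting over bounded domains to SMT. Dreier and Rossmanith (2021) use a multiplicative gap for counting queries on finite structures.

Our proof borrows its plan from $p$-adic integration, where integrals become sums over the value group (Denef 1984). It also adapts the analysis of the real field with powers of two by van den Dries (1985) and Friedman and Miller (2001). The new step is closure under approximate summation.

### 2.3 XOR Counting

Let $\mathrm{SMC}(q)$ be the statement that some Boolean $x,b$ satisfy
$$\phi(x,b)\wedge\bigwedge_{i=1}^k\Big(b_i\Rightarrow\sum_y f_i(x,y)\ge2^{q_i}\Big).$$

**Fact B** (Li, Jiang, and Xue 2024, Theorem 2). *Let $c=\lceil\log_2(k+1)\rceil+3$. XOR-SMC builds a random SAT formula in time polynomial in the input size and $\log(1/\eta)$. With probability at least $1-\eta$, the formula is satisfiable if $\mathrm{SMC}(q+c)$ holds, and unsatisfiable if $\mathrm{SMC}(q-c)$ fails.*

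## 3 Problem Formulation

There are real variables $x$ and integer variables $n$, and $u$ stands for either kind. Let $p$ range over rational polynomials in the real variables, and $\ell$ over rational affine forms in the integer variables. *Formulas* and *weights* are defined together:
$$\begin{aligned}
\varphi&::=\ p(x)\ge0\ \mid\ \ell(n)\ge0\ \mid\ F\succeq F\ \mid\ \neg\varphi\ \mid\ \varphi\wedge\varphi\ \mid\ \exists u\,\varphi,\\
F&::=\ |p(x)|\ \mid\ |\ell(n)|\ \mid\ 2^{\ell(n)}\ \mid\ [\varphi]\ \mid\ F+F\ \mid\ F\cdot F\ \mid\ 1/F\ \mid\ \sum_{n\in\mathbb Z}F\ \mid\ \int_{\mathbb R}F\,dx\ \mid\ \sup_uF.
\end{aligned}$$
Here $[\varphi]$ is the indicator of $\varphi$. The first two atoms are *hard constraints*. The atom $F\succeq G$ is a *counting predicate*, whose intended meaning is $F\ge G$. Weights may mix the two kinds of variables. The language contains Boolean SMC with predicates in both directions, weighted model integration, conditional probabilities, and nested optimization.

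Fix $\varepsilon>0$. The *tightening* $\varphi^-$ and the *relaxation* $\varphi^+$ perturb only the counting predicates:
$$(F\succeq G)^-:\ F^-\ge(1+\varepsilon)G^+,\qquad (F\succeq G)^+:\ (1+\varepsilon)F^+\ge G^-.$$
Negation and reciprocal exchange the two signs. Every other operation passes the sign to its arguments. To avoid measurability assumptions, $(\int F)^-$ is the lower integral of $F^-$ and $(\int F)^+$ is the upper integral of $F^+$.

The *gap problem* is to accept a sentence if $\varphi^-$ is true and reject it if $\varphi^+$ is false. A tolerance proportional to the count is necessary.

**Proposition 1.** *Exact SMC is undecidable, even for existential integer sentences that count pairs. The gap problem is undecidable if the tolerance $\varepsilon G$ is replaced by any function $\tau(G)=o(G)$, so that a predicate tightens to $F\ge G+\tau(G)$ and relaxes to $F+\tau(G)\ge G$.*

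*Proof.* Solvability in positive integers of linear equations together with equations $n_3=n_1n_2$ is undecidable (Matiyasevich 1970). Two exact predicates express such a product equation, since $n_1n_2$ counts the points of a rectangle. For the second statement, replace the equation by
$$\exists w_0\,\forall w\ge w_0:\quad w(n_3+\tfrac12)\succeq w\,n_1n_2\ \ \wedge\ \ w(n_1n_2+\tfrac12)\succeq w\,n_3 .$$
The tolerance is $o(w)$. Hence both the tightening and the relaxation are equivalent to $n_3=n_1n_2$. ∎

## 4 The FLOAT-SMC Algorithm

The algorithm translates a sentence into a two-sorted structure $\mathcal M$. Its sorts are the real ordered field and $\mathcal Z$. Their only link is the map $n\mapsto2^n$ from integers to reals.

A function into $[0,\infty]$ is *definable* if the graph of its finite part is definable in $\mathcal M$. A function $F$ is *approximable* if, from a rational $\delta>0$, one can compute a definable $\tilde F\approx_\delta F$.

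> **Algorithm 1: FLOAT-SMC$(\varphi,\varepsilon)$**
> 1. Choose a rational $\delta>0$ with $(1+\delta)^2\le1+\varepsilon$.
> 2. While $\varphi$ contains a counting predicate, take an innermost one, $F\succeq G$. Compute definable $\tilde F\approx_\delta F$ and $\tilde G\approx_\delta G$, and replace the predicate by $\tilde F\ge\tilde G$.
> 3. Return the truth value of the resulting sentence in $\mathcal M$.

**Theorem 2.** *For every sentence $\varphi$ and rational $\varepsilon>0$, FLOAT-SMC terminates, and:*

- *If $\varphi^-$ is true, it returns True.*
- *If $\varphi^+$ is false, it returns False.*

The two substantial steps of the algorithm are justified by the following theorem.

**Theorem 3.** *The theory of $\mathcal M$ is decidable. Every weight whose indicators contain only formulas of $\mathcal M$ is approximable, by an algorithm uniform in the weight.*

We prove it through three lemmas. All constructions below are effective.

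### 4.1 Real Parameters Act Through Finitely Many Integers

A *code* is a map $c:\mathbb R^d\to\mathbb Z^k$ in which each coordinate $c_j$ has one of the forms
$$\lg p(x,2^{c_1},\dots,2^{c_{j-1}}),\qquad \operatorname{sign}p(x,2^{c_1},\dots,2^{c_{j-1}}),\qquad h(c_1,\dots,c_{j-1}).$$
Here $p$ is a rational polynomial and $h$ is definable in $\mathcal Z$. Codes can be concatenated, and a code can be extended by applying another code to $(x,2^{c(x)})$. Reading off the coordinates gives
$$c(x)=\gamma\iff\sigma_c(x,2^\gamma)\wedge\theta_c(\gamma),\tag{1}$$
where $\sigma_c$ is semialgebraic and $\theta_c$ is a formula of $\mathcal Z$.

A relation is *coded* if it has the form $\theta(c(x),n)$ for a code $c$ and a formula $\theta$ of $\mathcal Z$. Coded relations are closed under Boolean operations and integer quantifiers.

**Lemma 4.** *Every relation definable in $\mathcal M$ is coded. The theory of $\mathcal M$ is decidable.*

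*Proof.* We first show that $p(x,2^e)\ge0$, with $e\in\mathbb Z^k$, is coded. We use induction on $k$. For $k=0$ the sign of $p$ suffices. Otherwise write
$$p(x,2^e)=\sum_{\alpha\in A}p_\alpha(x)\,2^{\alpha\cdot e}.$$
Put every $\operatorname{sign}p_\alpha$ and $\lg p_\alpha$ into the code, and choose $C$ with $2^{C-1}\ge|A|$.

Consider the integers $\lg p_\alpha(x)+\alpha\cdot e$ belonging to the nonzero terms. If they are pairwise at least $C$ apart, the largest term determines the sign. This case is coded.

Otherwise one of finitely many equations
$$(\alpha-\beta)\cdot e=\lg p_\beta(x)-\lg p_\alpha(x)+j,\qquad\alpha\ne\beta,\quad|j|<C,$$
holds. Its integer solutions, when they exist, are $e=e_0(x)+Me'$ with $e'\in\mathbb Z^{k-1}$. Here $M$ is a fixed integer matrix, and $e_0$ is a Presburger function of the code. Substitute this expression, and clear negative powers by multiplying by a monomial in $2^{e'}$. We get a polynomial inequality in $2^{e'}$ with real parameters $(x,2^{e_0(x)})$, which is coded by induction.

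It follows that all atomic formulas are coded. It remains to treat a real quantifier. By (1),
$$\exists y\,\theta(c(x,y),n)\iff\exists\gamma\,\big(\theta(\gamma,n)\wedge\theta_c(\gamma)\wedge\exists y\,\sigma_c(x,y,2^\gamma)\big).$$
Tarski's theorem turns the last conjunct into a Boolean combination of polynomial inequalities in $(x,2^\gamma)$. These are coded.

For a sentence, the code is a tuple of integers that we can compute. Fact A then decides the sentence. ∎

### 4.2 Sums and Integrals

**Lemma 5.** *If $F(u,y)$ is definable and $y$ ranges over $\mathbb Z^m$, then $\sum_yF(u,y)$ is approximable.*

The proof removes one summation variable at a time and is given in Appendix A. Integration reduces to it.

**Lemma 6.** *If $F(x,n,y)$ is definable and $y$ is a real variable, then $\int F\,dy$ is approximable.*

*Proof.* Where $0<F<\infty$, put $g=\lg(F^K)$ and replace $F$ by $2^{g/K}$. The resulting function $F'$ is definable and is within a factor $2^{1/K}$ of $F$. Apply Lemma 4 to the relations $F=0$, $F=\infty$ and $g=z$. This gives a code $c(x,y)$ such that $F'$ depends only on $c(x,y)$ and $n$.

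Let $\Lambda(x,\gamma)$ be the length of the fiber $\{y:c(x,y)=\gamma\}$. Let $H(x,n,\gamma)$ be the value of $F'$ on that fiber, or $0$ if the fiber is empty. By (1), each fiber is a union of intervals whose number is bounded in terms of $\sigma_c$ alone. So $\Lambda$ is definable, as is $H$. Finally,
$$\int F'\,dy=\sum_\gamma H(x,n,\gamma)\,\Lambda(x,\gamma),$$
and Lemma 5 applies. ∎

*Proof of Theorem 3.* The weights $|p(x)|$, $2^{\ell(n)}$ and $[\varphi]$ are definable.

To approximate an integer $n\ge0$ by a real, fix a precision $b$. Values below $2^b$ are handled by a table. For larger values, find $\mu\in[2^{b-1},2^b)$ and $e$ with $\mu2^e\le n<(\mu+1)2^e$, and output the real number $\mu2^e$. There are finitely many choices of $\mu$, so this function is definable. Hence $|\ell(n)|$ is approximable.

Definable functions are closed under sums, products, reciprocals and suprema. These operations, as well as summation and integration, send arguments within a factor $1+\delta$ to values within a factor $(1+\delta)^2$. Induction on the weight, using Lemmas 5 and 6, finishes the proof. The integrals exist because definable functions are Borel by Lemma 4, and approximable functions are their pointwise limits. ∎

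*Proof of Theorem 2.* Termination follows from Theorem 3. Let $\psi^*$ be the translation of a subformula $\psi$. For a weight $F$, let $F^\circ$ be its value after the formulas in its indicators have been translated. We show by simultaneous induction that
$$\psi^-\Rightarrow\psi^*\Rightarrow\psi^+,\qquad F^-\le F^\circ\le F^+.$$
Every case except a counting predicate follows from monotonicity.

**Claim 1: the tightened predicate implies its translation.** If $F^-\ge(1+\varepsilon)G^+$, then
$$\tilde F\ge\frac{F^\circ}{1+\delta}\ge(1+\delta)G^\circ\ge\tilde G.$$

**Claim 2: the translation implies the relaxed predicate.** If $\tilde F\ge\tilde G$, then
$$(1+\varepsilon)F^+\ge(1+\delta)\tilde F\ge(1+\delta)\tilde G\ge G^-.\qquad∎$$

If the algorithm accepts $\exists u\,\psi$, it can also find a witness for $\psi^+$ whose real coordinates are algebraic. Write $\psi^*$ as $\theta(c(x),n)$. Search for $(\gamma,n)$ such that $\theta(\gamma,n)$ holds and the fiber (1) is nonempty, and take an algebraic point of that fiber.

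The next consequence needs no gap promise.

**Corollary 7.** *Given a weight with no free variables and no counting predicates, one can decide whether its value is zero or infinite. If it is neither, one can compute it to any relative accuracy.*

*Proof.* Take a definable approximation and compare it with $0$, $\infty$ and rational numbers in $\mathcal M$. ∎

## 5 Reducing Integer SMC to SAT

In this section all variables are integers or bits, with decision variables $x$ and counted variables $y,z$. A *count* is a function
$$N(x)=\#\{(z,y)\in\{0,1\}^h\times\mathbb Z^m:\ \beta(z,\tau(x,y))=1\},\qquad\tau_i(x,y)=[\,a_i\cdot y\le b_i(x)\,].$$
Here $\beta$ is a Boolean circuit, the $a_i$ are integer vectors, and the $b_i$ are integer affine forms. The inequalities include an upper and a lower bound on each $y_j$, and $\beta$ requires these to hold. The *dimension* of the count is $h+m$.

A *flat instance* is a sentence $\exists x\in\mathbb Z^n\,\Phi$, where $\Phi$ is a monotone combination of linear inequalities and predicates $N\succeq N'$. Let $s$ be its size, with numbers in binary. A *period* is a positive common multiple $D$ of all nonzero minors of the matrices with rows $a_i$. For example, difference constraints have period $1$.

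**Theorem 8.** *The gap problem for flat instances, with $0<\varepsilon\le1$, has the following complexity.*

- *It is NEXP-complete. Hardness holds for every fixed $\varepsilon$, with one decision variable and one predicate $N(x)\succeq2^q$.*
- *If all counts have dimension at most a fixed constant, it is NP-complete, even with $\varepsilon$ in binary.*
- *Suppose the right-hand counts have dimension at most a fixed constant and a period $D$ is given. Then one SAT query solves it with probability $1-\eta$. The query is built in time $\mathrm{poly}(s,\log D,1/\varepsilon,\log(1/\eta))$.*

The last case contains the problem of Fact B. It also covers instances such as $x_1\ge4$, $x_{i+1}\succeq x_i\cdot x_i$, all of whose solutions have exponentially many bits. The query searches for a description $x=x_0+D\sum_j\mu_j2^{e_j}v_j$ with the exponents $e_j$ in binary. The proof is in Appendix B.

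## 6 Applications

### Application 1: Privacy for All Inputs

**Problem Formulation.** Consider a loop-free program with a fixed number of unbounded inputs and a discrete output. On integers it may use linear arithmetic, uniform noise over ranges that depend on the input, and two-sided geometric noise of ratio $2^{-1/K}$. On reals it may use polynomial arithmetic and noise with rational densities. It may branch on either kind of value.

**SMC Formulation.** The probability $P(o\mid d)$ of output $o$ on input $d$ is a weight without counting predicates. For an adjacency relation given by hard constraints, the worst likelihood ratio is
$$\sup_{d,d',o}\ [\,d,d'\text{ adjacent}\,]\cdot P(o\mid d)\cdot\frac1{P(o\mid d')}.$$
By Corollary 7, it is decidable whether the program satisfies pure differential privacy for some finite parameter. If it does, the optimal parameter is computable to any accuracy.

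### Application 2: Robust Supply Chains with Continuous Decisions

**Problem Formulation.** On a fixed network, a planner wants to know whether every demand vector admits a real-valued purchasing plan that meets polynomial budget constraints. The plan must keep the probability of a shortage, conditional on a disaster, below $10^{-9}$.

**SMC Formulation.** With semialgebraic events and rational densities, this is a $\forall\exists$ sentence with one counting predicate. Theorem 2 decides it up to a factor $1+\varepsilon$ in the risk. Gaussian and Laplace densities are available through nesting. For $t\ge0$,
$$e^{-t}=\int_0^1\Big[\int_u^1\frac{dv}v\succeq t\Big]\,du .$$
The tightening and relaxation of this weight are $e^{-(1+\varepsilon)t}$ and $e^{-t/(1+\varepsilon)}$. For these densities the gap therefore also perturbs the scale parameter.

## 7 Conclusion

We showed that linear integer arithmetic and nonlinear real arithmetic, extended with sums and integrals, are decidable up to any multiplicative gap in the counting predicates. No tolerance of smaller order suffices. For flat integer instances we determined the complexity and gave a reduction to SAT. We have not proved an elementary running-time bound for the full algorithm, and we have not implemented it.

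## Appendix A: Proof of Lemma 5

### A.1 Basic Sums

The set of parameters at which some summand is infinite is definable, so we may assume all summands are finite. On its support, round $F$ to $2^{g/K}$ as in Lemma 6. By Lemma 4, the graph of $g$ is coded. It therefore suffices to approximate
$$\sum_{(y,z):\ \theta(v,y,z)}2^{z/K},\tag{2}$$
where $\theta$ is a formula of $\mathcal Z$ and $v$ is a tuple of integer parameters.

A *term* in variables $y\in\mathbb N^m$ has the form
$$T=\sum_j(a_jy_j+b_j2^{y_j})+p(v).$$
Here $a_j,b_j$ are rational, and $p$ is a $\mathcal Z$-definable function divided by a positive integer. A *condition* is a Boolean combination of statements $T\ge0$ and $T\in\mathbb Z$. A *basic sum* is
$$B(v)=\sum_{y\in\mathbb N^m:\ \Gamma(v,y)}2^{T_0}\,T_1\cdots T_r,$$
where $\Gamma$ is a condition under which the *factors* $T_1,\dots,T_r$ are nonnegative.

The sum (2) is a finite sum of basic sums. To see this, split by signs, apply Fact A, and name each subterm by a new variable. The defining equation of each subterm is a condition. For instance, $w=\lg w'$ says that $2^w\le w'<2\cdot2^w$ or $w=w'=0$. The new variables are uniquely determined, so the sum is unchanged.

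A basic sum with $m=0$ is approximable, by the treatment of integers in the proof of Theorem 3. By induction, it suffices to prove the following.

> For $m\ge1$ and every $\delta>0$, a basic sum is within a factor $1+\delta$ of a finite sum $\sum_iw_iB_i(v)$. Each $B_i$ is a basic sum with fewer variables, and each $w_i$ is a computable constant in $[0,\infty]$.

We may split the domain into finitely many disjoint pieces and treat each separately. Relative errors survive addition because all summands are nonnegative. Let $q$ be a common denominator of all terms.

### A.2 A Variable That Occurs Only Linearly

Suppose $2^{y_m}$ occurs in no term. Split by the residue $j$ of $y_m$ modulo $q$, and substitute $y_m=qy+j$. Now $y$ has integer coefficients, so it drops out of the statements $T\in\mathbb Z$.

Split by the truth values of all atoms. Each inequality that involves $y$ becomes an upper or lower bound on $y$ by a term in the other variables. Split by the fractional parts of these terms, so that they can be rounded to integer-valued terms. Then split by which lower bound is greatest and which upper bound is least, breaking ties by index. On each piece, $y$ ranges over a nonempty interval $[L,U]$ or $[L,\infty)$.

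Write each factor $T_i$, whose $y$-coefficient is $a$, as
$$a(y-L)+T_i|_{y=L}\quad\text{if }a\ge0,\qquad|a|(U-y)+T_i|_{y=U}\quad\text{if }a<0.$$
The second case cannot occur on an unbounded range. Both summands are nonnegative. After expanding the product, each inner sum is a product of nonnegative terms, the power $2^{T_0|_{y=L}}$, and
$$S(\ell)=\sum_{j=0}^{\ell}j^{a}(\ell-j)^{b}\,2^{\lambda j},\qquad\ell=U-L,$$
for fixed $a,b\in\mathbb N$ and $\lambda\in\mathbb Q$.

On an unbounded range, $b=0$ and $S$ is a computable constant or $\infty$. Otherwise, as $\ell\to\infty$,
$$S(\ell)\sim\begin{cases}\kappa\,\ell^{a+b+1}&\lambda=0,\\ \kappa\,\ell^{b}&\lambda<0,\\ \kappa\,\ell^{a}2^{\lambda\ell}&\lambda>0.\end{cases}$$
The first case is a Riemann sum, and the other two are geometrically convergent series. In each case $\kappa>0$ and the rate of convergence are computable. Treat the finitely many small values of $\ell$ separately, and use the asymptotic expression for the rest. Since $\ell$ is a term, we obtain basic sums without $y$.

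### A.3 The General Case

The case split that follows is adapted from Semenov's. Split by which variable is largest, and call it $y=y_m$. Discard points at which a factor vanishes, so that every factor is at least $1/q$. Let $C$ be a large constant, computable from the coefficients and $\delta$.

The region where $y<C$, or $y<y_j+C$ for some $j<m$, splits into finitely many pieces. On each, $y$ is a constant or is $y_j$ plus a constant, and substitution removes $y$. In the remaining region every term has the form
$$T=b\,2^y+R+p(v),\qquad|R|\le\eta\,2^y,$$
where $\eta\to0$ as $C\to\infty$.

**Case 1: $b=0$ in $T_0$.** For each term with $b\ne0$, distinguish three possibilities.

- If $p\ne0$ and $|y-\lg p|<C$, then $y$ equals one of finitely many $\mathcal Z$-definable functions of $v$. Substitution removes it.
- If $p=0$ or $\lg p\le y-C$, then $T$ equals $b2^y$ up to an arbitrarily small relative error.
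- If $p\ne0$ and $\lg p\ge y+C$, then $T$ equals $p$ up to an arbitrarily small relative error.

The conditions defining these pieces are linear in $y$. In the last two cases, an inequality $T\ge0$ is equivalent to $b>0$ or to $p>0$, respectively. A factor $T$ can be replaced by $b2^y$ or by $p$, and a factor $2^y$ is absorbed by adding $y$ to $T_0$.

Finally, $2^y\bmod q$ is periodic for $y\ge C$. Splitting by the residue of $y$ removes $2^y$ from the statements $T\in\mathbb Z$. Now $y$ occurs only linearly, and A.2 applies.

**Case 2: $b\ne0$ in $T_0$.** Let $p_i$ be the parameter part of $T_i$. Each factor satisfies $T_i\ge1/q$ and $|T_i-p_i|=O(2^y)$. Hence
$$\big|\log_2T_i-\log_2(1+|p_i|)\big|\le y+O(1),$$
with constants independent of $v$.

Let $W_y$ be the sum over the slice with a given value of $y$. A slice has at most $(y+1)^{m-1}$ points. Put $\omega(v)=p_0+\sum_{i\ge1}\log_2(1+|p_i|)$. For large $C$, every nonempty slice satisfies
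$$\big|\log_2W_y-\omega(v)-b\,2^y\big|\le\eta\,2^y+O(y)\le|b|\,2^y/10 .$$
So for nonempty slices $y<y'$, the difference $\log_2W_{y'}-\log_2W_y$ has the sign of $b$. Its magnitude is at least $0.35\,|b|\,2^{y'}$.

If $b<0$, the lowest nonempty slice therefore approximates the whole sum within $1+\delta$. If $b>0$, the highest one does, and the sum is infinite when there are infinitely many nonempty slices. That condition and the index of the dominant slice are $\mathcal Z$-definable from $v$. Substituting this index for $y$ removes the variable. ∎

## Appendix B: Proof of Theorem 8

Let $L=s+\log D+\log(1/\varepsilon)$. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. All norms are maximum norms.

### B.1 Separating Scales

A *frame* consists of $x_0\in\mathbb Z^n$ and nonzero $v_1,\dots,v_k\in\mathbb Z^n$, with $k\le n$. Put $x(t)=x_0+\sum_jt_jv_j$. For an integer $G\ge2$, call $t\in(D\mathbb Z)^k$ *$G$-separated* if
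$$t_1\ge G(1+\|x_0\|),\qquad t_{j+1}\ge G\|v_j\|\,t_j.$$
Summing these inequalities gives
$$1+\Big\|x_0+\sum_{i<j}t_iv_i\Big\|\le2t_j/G.\tag{3}$$
The next lemma is the decomposition of Frank and Tardos (1987), rounded to multiples of $D$.

**Lemma 9.** *Every $x\in\mathbb Z^n$ equals $x(t)$ for a frame of $\mathrm{poly}(n,\log G,\log D)$ bits and a $G$-separated $t$. For a fixed frame, an integer affine form whose coefficients have absolute sum at most $G/4$ has the same sign at $x(t)$ for all $G$-separated $t$.*

*Proof.* Put $Q=4G$. For real $\xi\ne0$, Dirichlet's theorem gives $1\le q\le Q^n$ and $v\in\mathbb Z^n$ with $\|q\xi/\|\xi\|-v\|\le1/Q$. Then $\|v\|=q$. With $\lambda=\|\xi\|/q$, the vector $\xi-\lambda v$ has smaller support than $\xi$ and norm at most $\lambda/Q$.

Iterate from $\xi=x$ and number the steps in reverse. This gives $x=\sum_j\lambda_jv_j$ with
$$\Big\|\sum_{i\le j}\lambda_iv_i\Big\|=\lambda_j\|v_j\|\le\lambda_{j+1}/Q.$$
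Keep the indices with $\lambda_j\ge\Theta:=Q(1+nDQ^n)$. For these put $t_j=D\lfloor\lambda_j/D\rfloor\ge\lambda_j/2$. Collect everything else in $x_0$, which is an integer vector.

Rounding contributes at most $nDQ^n$ to $\|x_0\|$. The dropped terms contribute at most $\Theta Q^n$, and also at most $\lambda_{j_0}/Q$, where $j_0$ is the first kept index. Thus $x_0$ is short, and $1+\|x_0\|\le2\lambda_{j_0}/Q\le t_{j_0}/G$. Also $G\|v_j\|t_j\le\lambda_{j+1}/4\le t_{j+1}$.

For the last statement, take the last $v_j$ on which the linear part of the form is nonzero. By (3), it determines the sign. If there is none, the value at $x_0$ does. ∎

For a truth pattern $\tau$ in which the bounds on $y$ hold, let $n_\tau(x)$ be the number of $y\in\mathbb Z^m$ with $\tau(x,y)=\tau$.

**Lemma 10.** *There is $G=2^{\mathrm{poly}(s)}/\delta$ with the following property. For every frame and pattern $\tau$, there are $c_\tau\ge0$ and $\alpha_\tau\in\{0,\dots,m\}^k$ such that*
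$$n_\tau(x(t))\approx_\delta c_\tau\,t^{\alpha_\tau}\qquad\text{for all $G$-separated }t.$$
*The vector $\alpha_\tau$ is computable in polynomial time from the frame and $\tau$.*

*Proof.* We write $H$ for various bounds of the form $2^{\mathrm{poly}(s)}$ that follow from Cramer's rule and do not depend on the frame. Call a matrix $A$ *closed* if $Ay\le0$ implies $Ay=0$. Put
$$\nu_A(b)=\#\{w\in A\mathbb Z^m:w\le b\}.$$
Because of the bounds on $y$, we have $n_\tau(x)=\nu_A(b(x))$ for a closed matrix $A$ with rows $\pm a_i$ and an affine map $b$.

We claim the following for every closed row-submatrix $A$ and integer vector $v$. There are $c\ge0$, $r\le m$ and a row set $E$, with $A_E$ closed, such that
$$\nu_A(u+tv)\approx_{\delta'}c\,t^r\,\nu_{A_E}(u_E)\tag{4}$$
for all integer $u$ and all $t\in D\mathbb Z$ with $t\ge H(1+\|u\|)/\delta'$.

Let $V=A\mathbb R^m$ and $P=\{w\in V:w\le v\}$. The set $P$ is bounded because $A$ is closed. If $P$ is empty, Farkas' lemma gives an integer $\lambda\ge0$ with $\|\lambda\|\le H$, $\lambda^TA=0$ and $\lambda\cdot v\le-1$. Then $\lambda\cdot(u+tv)<0$, so (4) holds with $c=0$.

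Otherwise, let $E$ be the set of coordinates on which $w=v$ throughout $P$. Put $W=\{w\in V:w_E=0\}$ and $r=\dim W$. Every vertex of $P$ lies in $\Delta^{-1}A\mathbb Z^m$, where $\Delta$ is $1$ or a nonzero minor. This has two consequences.

- Since $D$ divides $t$, we have $tv_E\in A_E\mathbb Z^m$.
- Averaging vertices gives $w^\circ\in P$ with slacks $s_i=v_i-w_i^\circ\ge1/H$ for all $i\notin E$.

If $A_Ey\le0$, a small step from $w^\circ$ in direction $Ay$ stays in $P$, which forces $A_Ey=0$. So $A_E$ is closed.

Group the points $w$ counted on the left of (4) by $g=w_E-tv_E$. The candidates for $g$ are exactly the vectors counted by $\nu_{A_E}(u_E)$. Since $A_E$ is closed, duality gives $\lambda$ with $1\le\lambda_i\le H$ and $\lambda^TA_E=0$. From $\lambda\cdot g=0$ and $g\le u_E$ we get $\|g\|\le H\|u\|$. Choose $\hat g\in V$ with $\hat g_E=g$ and $\|\hat g\|\le H\|u\|$.

Translate the group of $g$ by $-(tw^\circ+\hat g)$. It becomes the set of points of a coset of $\Lambda=A\mathbb Z^m\cap W$ that satisfy
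$$w_i\le ts_i+u_i-\hat g_i\qquad(i\notin E).$$
The lattice $\Lambda$ has rank $r$ and a fundamental cell of diameter at most $H$. Let $K=P-w^\circ$ and $\kappa=\delta'/(4m+4)$. The lower bound on $t$ ensures $|u_i-\hat g_i|+H\le\kappa ts_i$. So the cells of the counted points cover $(1-\kappa)tK$ and lie inside $(1+\kappa)tK$. Comparing volumes proves (4) with $c=\operatorname{vol}(K)/\operatorname{covol}(\Lambda)$, read as $1$ when $r=0$.

Apply (4) for $j=k,\dots,1$ with $\delta'=\delta/(2n)$, each time keeping only the rows in $E$. Inequality (3) supplies the hypothesis on $t_j$. The factor left at the end depends only on the frame. Each $E$ and $r$ can be found by linear programming. ∎

Fix such a $G$, large enough that Lemma 9 also applies to the linear inequalities of $\Phi$. For a given frame, let $\hat t$ be the least $G$-separated vector and put $\hat x=x(\hat t)$.

### B.2 Short Descriptions of Solutions

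**Lemma 11.** *If the tightened instance is true, then $\Phi$ holds at some $x(t)$ with every predicate read as $N\ge(1+\varepsilon/2)N'$. Here $t$ is $G$-separated, $t_j=D\mu_j2^{e_j}$, and the frame and the natural numbers $\mu_j,e_j$ have $\mathrm{poly}(L)$ bits.*

*Proof.* Write a solution as $x(t)$ with $t$ being $4G$-separated. By Lemma 10, each count is within $1+\delta$ of a polynomial in $t$ with nonnegative coefficients. Evaluating at $\hat t$ shows that its nonzero coefficients lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$.

The satisfied predicates and the separation conditions now become inequalities $p(t)\ge\kappa p'(t)$ between such polynomials. For predicates, $\kappa=1+\varepsilon-O(\delta)$. For separation, $\kappa=4$. It suffices to preserve each inequality up to a factor $1+O(\delta)$.

Round $t_j/D$ down to $\mu_j2^{e_j}$, with a mantissa long enough to change each polynomial by a factor of at most $1+\delta$. Each polynomial then has the form $\sum_\alpha C_\alpha2^{\alpha\cdot e}$. It has at most $2^{\mathrm{poly}(s)}$ terms, and the same coefficient bounds hold. Let $C_{\min}$ be the smallest nonzero coefficient.

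Choose $M=\mathrm{poly}(L)$ large. Apply Lemma 9 to $e$, with period $1$, and pass to the least separated vector. This gives $e'$ with $\mathrm{poly}(L)$ bits at which every affine form with integer coefficients in $[-M,M]$ has the same sign as at $e$. In particular $e'\ge0$.

Consider one inequality with $p'\ne0$. Let $\alpha^*$ maximize $\alpha\cdot e$ among the monomials of $p$ and $p'$. Normalize both polynomials by dividing by $2^{\alpha^*\cdot e}$ at $e$, and by $2^{\alpha^*\cdot e'}$ at $e'$.

Terms with $(\alpha-\alpha^*)\cdot e\ge-M$ are unchanged. The other terms total at most $\delta C_{\min}$ at both points. The normalized value of $p$ at $e$ is at least $C_{\min}$, since $p\ge p'$ and $\alpha^*$ occurs in one of them. So each normalized polynomial changes by at most $\delta$ times that value. The inequality holds at $e'$ up to a factor $1+O(\delta)$. ∎

### B.3 The Upper Bounds

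A *certificate* is a frame together with $\mu$ and $e$, of the lengths in Lemma 11, such that $t$ is $G$-separated. This can be checked in time $\mathrm{poly}(L)$. The linear inequalities of $\Phi$ can be evaluated at $\hat x$. By Lemma 10,
$$N(x(t))\ \approx_{3\delta}\ \tilde N:=\sum_{(z,y)\text{ counted by }N(\hat x)}(t/\hat t)^{\alpha_{\tau(\hat x,y)}}.\tag{5}$$
Therefore:

- If the tightening is true, some certificate satisfies $\Phi$ with predicates read as $\tilde N\ge(1+\varepsilon/4)\tilde N'$.
- If the relaxation is false, no certificate satisfies $\Phi$ with predicates read as $(1+\varepsilon/4)\tilde N\ge\tilde N'$.

Each summand in (5) is a short rational times a power of two with a short exponent. Such numbers can be added in floating point to relative accuracy $\delta$.

Barvinok's algorithm (1994) counts the lattice points of an $m$-dimensional polytope of input length $I$ in time $I^{\mathrm{poly}(m)}$.

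**Bounded dimension.** There are polynomially many minors, so their product gives a period with polynomially many bits. The nonempty patterns at $\hat x$ are cells of a hyperplane arrangement in fixed dimension, and can be listed in polynomial time. Barvinok's algorithm computes each $n_\tau(\hat x)$. Thus (5) can be approximated in polynomial time, which proves membership in NP. The linear inequalities alone give NP-hardness.

**Arbitrary dimension.** The product of all nonzero minors gives $\log D\le2^{\mathrm{poly}(s)}$. Guess a certificate, enumerate all $z$ and $\tau$, and use Barvinok's algorithm. This proves membership in NEXP.

**One SAT query.** For each predicate, a polynomial-size circuit computes $\theta\approx_\delta\tilde N'$ from the certificate, as in the case of bounded dimension. If $\theta=0$, the predicate is true.

Otherwise, the pairs $(z,y)$ in (5) have at most $B=\mathrm{poly}(L)$ bits. Let $Y\ge2^B/\delta$ be a power of two. Define a circuit $f$ that accepts $(z,y,j)$, for $1\le j\le2Y$, when $(z,y)$ occurs in (5) and its summand is at least $j\theta/Y$. Then
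$$\tilde N\ge(1+\varepsilon/8)\theta\ \Rightarrow\ \#f\ge(1+\varepsilon/16)Y,\qquad\tilde N<\theta\ \Rightarrow\ \#f<Y.$$

Let $c$ be as in Fact B. Following Stockmeyer (1983), take the product of $T=O(c/\varepsilon)$ copies of $f$, so that $(1+\varepsilon/16)^T\ge2^{2c}$. With $q=T\log_2Y+c$, the two cases give counts at least $2^{q+c}$ and less than $2^{q-c}$.

Apply Fact B with the certificate as the Boolean decision vector. The circuit $\phi$ checks the certificate and evaluates $\Phi$, with its $i$th predicate replaced by $b_i\vee(\theta_i=0)$.

### B.4 NEXP-Hardness

We store a proof in the residues of one integer. An exponentially long witness held in one integer also underlies the hardness result of Barros, Cadilhac, and Pérez (2026) for arithmetic with divisibility.

Every NEXP language has a randomized polynomial-time verifier with access to a proof oracle (Babai, Fortnow, and Lund 1991). It always accepts a yes-instance with a suitable oracle. It accepts a no-instance with probability at most $\sigma$ for every oracle, where $\sigma>0$ is any chosen constant. We may assume that it makes a prescribed number of distinct queries, indexed by large integers $i$.

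By Ingham (1937), an $\Omega(1/\log i)$ fraction of the interval $[i^3,(i+1)^3)$ consists of primes. Modify the verifier as follows. On query $i$, it draws a prime $p$ from this interval by rejection sampling and uses $x\bmod p$ as the answer. It rejects if sampling fails or if the residue is not $0$ or $1$. Polynomially many trials make the total probability of a sampling failure at most $1/2$.

For a yes-instance, the Chinese remainder theorem gives $x\ge0$ that agrees with the $i$th proof bit modulo every prime in the $i$th interval. This $x$ is accepted with probability at least $1/2$.

For a no-instance and any fixed $x$, the answers to distinct queries are independent, with distributions depending only on the query. The run is thus a run against a random oracle, with some extra rejections. It accepts with probability at most $\sigma$.

It remains to express acceptance as a count. Let $z$ contain the verifier's $R$ coins and its answer bits. From $z$, the circuit $\beta$ computes the primes and checks acceptance. For a query with answer $o$ and a prime with binary digits $p_1,\dots,p_B$, introduce integers $w,y_0,\dots,y_B\in[0,x]$ with
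$$y_0=0,\qquad y_j=2y_{j-1}+p_jw,\qquad y_B+o=x.$$
Each equation has at most two linear versions, according to the bit $p_j$ or $o$, and $\beta$ selects the right one. The system has a solution exactly when $x\bmod p=o$, and the solution is then unique. Hence $N(x)$ is the number of accepting coin strings.

Choose $\sigma<1/8$. For a yes-instance, some $x$ has $N(x)\ge2^{R-1}$. For a no-instance, every $x$ has $N(x)<2^{R-3}$. Since $\varepsilon\le1$, the sentence $\exists x\,\big(N(x)\succeq2^{R-2}\big)$ has a true tightening in the first case and a false relaxation in the second. ∎
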